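# Nyström Compressive Learning without a Compatibility Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressive learning, a model is fitted to one vector of empirical moments, the sketch. Chatalic, Carratino, De Vito and Rosasco bounded the excess risk for data-dependent Nyström sketches, assuming that all secants of the model are compatible with the covariance operator of the unknown distribution. We show that for mixture models this assumption can force the sketch size or the risk constant to be exponential in the dimension, and we remove it. Our decoder returns their estimator under their hypotheses. Otherwise it pays one additional term, governed by the entropy of the part of the model that the sketch cannot see. With $m$ uniform landmarks and a model of local entropy $D$, this term is $\tilde O(\sqrt D/m)$ for every bounded kernel and every distribution, which is optimal up to logarithms. We also obtain sketch sizes $\tilde O(kd)$ for the two standard tasks with $k$ separated components in $\mathbb R^d$: balanced Gaussian mixtures, with uniform landmarks, and clustering, with adaptive landmarks.

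## 1 INTRODUCTION

Compressive learning replaces a dataset of $n$ points by the average of $m$ features and learns from that average (Gribonval et al. 2021a). For clustering and Gaussian modeling with $k$ separated components in $\mathbb R^d$, uniform excess risk guarantees hold with $\tilde O(k^2d)$ random Fourier features (Gribonval et al. 2021b; Belhadji et al. 2024). Recovery of one fixed mixture is possible with a size linear in $k$ and polynomial in $d$, up to logarithms (Poon et al. 2023). Chatalic et al. (2022a) built the features from landmarks sampled in the data, and found empirically that smaller sketches then suffice. Their Theorem 4.1 requires a compatibility assumption between the model and the data distribution. They left its verification open, so the theorem gives no explicit sketch size for either task.

Later results offer a way around the assumption, which is to approximate the entire kernel mean embedding to accuracy $n^{-1/2}$. If the effective dimension grows as $\lambda^{-\gamma}$ with $\gamma\in(0,1]$, this takes about $n^{1/(2-\gamma)}$ uniform landmarks (Chatalic et al. 2022b) or $n^\gamma$ leverage score landmarks (Chatalic et al. 2025). These sizes ignore the model, and give no compression when $\gamma=1$.

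In this paper, we prove an excess risk bound that needs no compatibility and contains the theorem of Chatalic et al. (2022a). For a model of local entropy $D$, it replaces the two sizes above by $\sqrt{Dn}$ and $(Dn)^{\gamma/(1+\gamma)}$, and we show that $\sqrt{Dn}$ is necessary in general. Under a condition on the model alone, it gives a size independent of $n$. We verify this condition for Gaussian mixtures, and treat clustering by a separate argument.

Our decoder combines two classical ideas. One is to use an interpolant as a control variate (Bakhvalov 1959; Oates et al. 2017). The resulting error for one function, of order $1/m$, is also attained by kernel thinning with specially selected points (Dwivedi et al. 2022). The other is estimation by tests on local packings (Le Cam 1973; Birgé 1983; Neykov 2023). What is new is that only directions invisible to the sketch are tested, and that their number can be charged to the misspecification of the model.

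Section 2 recalls the framework and Section 3 describes the decoder. The results are in Section 4 and the proofs in the appendices.

## 2 FROM RISK MINIMIZATION TO MEAN EMBEDDINGS

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. with law $\pi$ on $\mathcal X$, and let $\pi_n$ be their empirical distribution. A loss $l$ on $\mathcal X\times H$ defines the risk $\mathcal R(\pi,h)=\mathbf E_\pi l(\mathbf x,h)$, as well as
$$\mathrm{ER}(\pi,h)\triangleq\mathcal R(\pi,h)-\inf_{h'\in H}\mathcal R(\pi,h'),\qquad \|p-q\|_{\mathcal L}\triangleq\sup_{h\in H}|\mathcal R(p,h)-\mathcal R(q,h)|.$$
A decoder selects $\hat\pi$ in a model set $\mathfrak S$ of distributions and returns $\hat h\in\arg\min_h\mathcal R(\hat\pi,h)$. As usual, we take it that risks are finite, that this minimizer exists, and that selections are measurable.

Let $\Phi$ map $\mathcal X$ to a separable Hilbert space $\mathcal F$, with kernel $\kappa(\mathbf x,\mathbf y)=\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle$. We write $w(\mathbf x)=\langle w,\Phi(\mathbf x)\rangle$ for $w\in\mathcal F$, and
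$$\mathcal Ap\triangleq\int\Phi\,dp,\qquad\Sigma_p\triangleq\int\Phi\otimes\Phi\,dp.$$
We set $\Sigma=\Sigma_\pi$, $\Sigma_n=\Sigma_{\pi_n}$, $\mu=\mathcal A\pi_n$ and $\mathcal M=\mathcal A(\mathfrak S)$. A set is *$\epsilon$-separated* if its distinct points are at distance greater than $\epsilon$. Throughout, $\delta\in(0,1/2]$, and $c$ is an absolute constant that may change between occurrences.

## 3 LEARNING FROM MEAN NYSTRÖM FEATURES

### 3.1 The sketch

Given landmarks $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_m$ with kernel matrix $\mathbf K_m$, let $\Phi_m(\mathbf x)=(\mathbf K_m^\dagger)^{1/2}(\kappa(\tilde{\mathbf x}_j,\mathbf x))_{j\le m}$. The sketch is $\tilde{\mathbf s}=\frac1n\sum_i\Phi_m(\mathbf x_i)$.

Let $P$ be the orthogonal projection onto the span of the $\Phi(\tilde{\mathbf x}_j)$, and $P^\perp=I-P$. Then $\langle\Phi_m(\mathbf x),\Phi_m(\mathbf y)\rangle=\langle P\Phi(\mathbf x),P\Phi(\mathbf y)\rangle$, and $\tilde{\mathbf s}$ is an isometric representation of $P\mu$ (Chatalic et al. 2022a, Lemma 3.1). The decoder of that paper is therefore
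$$\arg\min_{p\in\mathfrak S}\|P(\mathcal Ap-\mu)\|.\tag{1}$$

### 3.2 Sampling schemes

Our general results use the landmarks only through the event
$$\|P^\perp\Sigma^{1/2}\|^2\le v\quad\text{and}\quad\|P^\perp\Sigma_n^{1/2}\|^2\le v.\tag{2}$$
Suppose $\|\Phi\|\le K$. Let $\mathcal N(\lambda)=\operatorname{tr}(\Sigma(\Sigma+\lambda I)^{-1})$ and $\mathcal N_\infty(\lambda)=\sup_{\mathbf x}\|(\Sigma+\lambda I)^{-1/2}\Phi(\mathbf x)\|^2\le K^2/\lambda$. We consider the two schemes analyzed by Chatalic et al. (2022a).

**Lemma 3.1:** *The event (2) has probability at least $1-2\delta$ in each of the following cases.*

- ***Uniform.*** *The $m\le n$ landmarks are drawn uniformly without replacement, $m\ge160\,\mathcal N_\infty(\lambda)\log(2m/\delta)$ and $v=2\lambda$. In particular, one can always take*
$$v=v_m\triangleq320K^2\log(2m/\delta)/m.$$
- ***Approximate leverage scores (ALS).*** *Let $\mathbf K_n$ be the kernel matrix of the data. Suppose that, with probability $1-\delta/2$, the scores $(\mathbf K_n(\mathbf K_n+tnI)^{-1})_{ii}$ are approximated within a factor $z$ for all $i$ and $t\ge\lambda_0$. The landmarks are drawn independently, proportionally to the approximate scores at $t=\lambda$. Moreover $v=9\lambda$ and*
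$$m\ge\max(334,78z^2\mathcal N(\lambda))\log\tfrac{16n}\delta,\qquad n\ge1655K^2+233K^2\log\tfrac{4K^2}\delta,$$
$$\max\big(\lambda_0,\tfrac{19K^2}n\log\tfrac{4n}\delta\big)\le\lambda\le\|\Sigma\|.$$

### 3.3 The decoder

Besides the landmarks, we retain $m$ *control points* $\mathbf x'_1,\dots,\mathbf x'_m$, drawn i.i.d. from $\pi_n$ independently of the landmarks. This doubles the number of stored points and leaves the sketch unchanged. Let $[\cdot]_M$ denote clipping to $[-M,M]$. For a unit vector $u$, we estimate $\langle u,\mu\rangle$ by
$$T_\epsilon(u)\triangleq\langle u,P\mu\rangle+\frac1m\sum_{i=1}^m\big[\langle u,P^\perp\Phi(\mathbf x'_i)\rangle\big]_{v/(2\epsilon)}.$$
This quantity depends on the data only through the sketch and the stored points.

> **Algorithm 3.1** (parameters $v>0$ and $\theta\in(0,1]$)
>
> Set $G_{-1}=\mathcal M$ and $\epsilon_j=2^{-j}K$. For $j=0,1,\dots$:
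>
> 1. Choose a maximal $\epsilon_j$-separated subset $\mathcal C_j$ of $\mathcal M_j=\{g\in\mathcal M:\|P(g-\mu)\|\le\theta\epsilon_j\}$, without using the control points.
> 2. Accept $g\in\mathcal C_j$ if $|\langle u,g\rangle-T_{\epsilon_j}(u)|\le3\epsilon_j$ for all $u=(g-g')/\|g-g'\|$ with $g'\in\mathcal C_j$ and $0<\|g-g'\|\le18\epsilon_j$.
> 3. Let $G_j$ consist of the points of $G_{j-1}$ within $\epsilon_j$ of an accepted point of $\mathcal C_j$.
>
> Output $\hat\pi\in\mathfrak S$ such that $\mathcal A\hat\pi$ lies in the closure of every nonempty $G_j$. Choose a solution of (1) if one qualifies.

An output always exists by Lemma A.2. Like (1), this is an ideal decoder, and we make no claim about its running time.

## 4 THEORETICAL ANALYSIS

### 4.1 Setting and assumptions

**Assumption 1.** *$\Phi$ is measurable, $\|\Phi(\mathbf x)\|\le K$ for all $\mathbf x$, and $\mathcal M$ is closed.*

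Closedness serves only to guarantee that an output exists.

**Assumption 2.** *$\|p-q\|_{\mathcal L}\le C_{\mathcal F}\|\mathcal A(p-q)\|$ for all $p,q\in\mathfrak S$.*

Neither assumption involves $\pi$. Define
$$B_C(q)\triangleq2\|\pi-q\|_{\mathcal L}+4C\|\mathcal A(\pi-q)\|+4C\|\mathcal A(\pi-\pi_n)\|.$$
The first two terms are a bias, and the last is of order $CK/\sqrt n$.

Chatalic et al. (2022a) prove $\mathrm{ER}\le\inf_qB_C(q)$ with $C=C_{\mathcal F}C_a$ and $C_a=(1-3\lambda t)^{-1/2}$. Their additional *compatibility assumption* is that $3\lambda t<1$ and $\|(\Sigma+\lambda I)^{-1/2}f\|^2\le t\|f\|^2$ for all $f\in\mathcal M-\mathcal M$. From it they deduce that, with high probability,
$$\|f\|\le C_a\|Pf\|\qquad\text{for all }f\in\mathcal M-\mathcal M.\tag{3}$$

We measure instead how badly (3) fails near one model $q$. Let $N_q(\epsilon)$ be the largest cardinality, possibly infinite, of an $\epsilon$-separated subset of
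$$\mathcal I_q(\epsilon)\triangleq\{f\in\mathcal M-\mathcal Aq:\ \|f\|\le19\epsilon,\ \|Pf\|\le2\theta\epsilon\}.$$
With the convention $\sup\emptyset=0$, define the critical radius
$$\rho_q\triangleq\sup\Big\{\epsilon\in(0,2\sqrt v):\ N_q(\epsilon)\ge2\ \text{ and }\ \log\frac{N_q(\epsilon)}\delta>\frac{m\epsilon^2}{20v}\Big\}.$$

### 4.2 Main result

**Theorem 4.1 (Main result):** *Let Assumptions 1 and 2 hold. Fix data and landmarks satisfying (2), and any $q\in\mathfrak S$. With probability at least $1-\delta$ over the control points, Algorithm 3.1 satisfies*
$$\|\mathcal A(\hat\pi-q)\|\le16\max\big\{\theta^{-1}\|\mathcal A(q-\pi_n)\|,\ \rho_q\big\},\tag{4}$$
*and consequently*
$$\mathrm{ER}(\pi,\hat h)\le B_C(q)+32C_{\mathcal F}\,\rho_q,\qquad C=8C_{\mathcal F}/\theta.\tag{5}$$

Nothing is lost when compatibility holds.

**Proposition 4.1:** *If (3) holds and $\theta\le1/(4C_a)$, then $\rho_q=0$ for all $q$, and Algorithm 3.1 returns a solution of (1) whenever one exists. It thus inherits the bound of Chatalic et al. (2022a, Theorem 4.1), with the same constants and sketch size.*

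In general, $\rho_q$ is controlled by the size of the model. Say that $\mathfrak S$ has *local entropy* at most $D$ if, for every $\epsilon\ge\sqrt{v/m}$, each $\epsilon$-separated subset of $\mathcal M$ in a ball of radius $19\epsilon$ has at most $e^D$ points. For a Lipschitz parametrization by a bounded set, $D$ is at most the number of parameters times a logarithmic factor.

**Corollary 4.1:** *Let Assumptions 1 and 2 hold, let $\mathfrak S$ have local entropy at most $D$, and take $\theta=1$. In either case of Lemma 3.1, with probability at least $1-3\delta$,*
$$\mathrm{ER}(\pi,\hat h)\le\inf_{q\in\mathfrak S}B_{8C_{\mathcal F}}(q)+32C_{\mathcal F}\sqrt v\,\min\Big\{2,\sqrt{\tfrac{20(D+\log(1/\delta))}m}\Big\}.$$
*For uniform landmarks and $v=v_m$, whatever $\pi$ is, the last term is at most*
$$c\,C_{\mathcal F}K\,\frac{\sqrt{(D+\log(1/\delta))\log(2m/\delta)}}m.$$

Thus $\tilde O(\sqrt{Dn})$ uniform landmarks preserve the rate $n^{-1/2}$, with no spectral assumption. If $\mathcal N(\lambda)=O(\lambda^{-\gamma})$ and $D\ll n^\gamma$, ALS sampling with $\lambda=(Dn)^{-1/(1+\gamma)}$ does so with $\tilde O((Dn)^{\gamma/(1+\gamma)})$ landmarks.

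The additional term cannot be removed, even by changing the decoder.

**Proposition 4.2:** *For all integers $1\le D\le m$ and all $K>0$, there is a problem with $|\mathfrak S|=2^D$ that satisfies Assumptions 1 and 2 with $C_{\mathcal F}=1$ and has the following property. Take any $n$, any randomized rule that selects at most $m$ sample indices from $\mathbf K_n$ alone, and any estimator based on the selected points and their Nyström sketch. Then for some $\pi\in\mathfrak S$,*
$$\mathbf P\big(\mathrm{ER}(\pi,\hat h)\ge K\sqrt D/(16m)\big)\ge1/7.$$

This covers uniform, leverage score, greedy and determinantal sampling. All of them need $m\gtrsim\sqrt{Dn}$ in the worst case.

**Sketch sizes independent of $n$** Regular models escape this lower bound. Let
$$\mathcal E_q\triangleq\{f\in\mathcal F:|\langle w,f\rangle|\le\|\Sigma_q^{1/2}w\|\text{ for all }w\in\mathcal F\}.$$
By Cauchy–Schwarz, this set contains $\mathcal A(\psi q)$ whenever $\|\psi\|_{L^2(q)}\le1$.

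**Definition 4.1.** A distribution $q\in\mathfrak S$ is *$\Lambda$-regular* if for every $\epsilon>0$ there is a finite set $\mathcal Z\subset\mathcal F$, with $\log|\mathcal Z|\le(K\Lambda\epsilon)^2$, such that every $f\in\mathcal M-\mathcal Aq$ of norm at most $19\epsilon$ is within $\epsilon/8$ of a point of $\mathcal Z+\epsilon\sqrt\Lambda\,\mathcal E_q$.

Regularity does not involve $\pi$, so it can be checked once for a given model and kernel.

**Theorem 4.2:** *Let Assumptions 1 and 2 hold and let $q$ be $\Lambda$-regular. Use uniform landmarks with $v=v_m$, $\theta=1/16$ and*
$$cK^2\Lambda\log(2m/\delta)\le m\le n.$$
*For every $\pi$, with probability at least $1-3\delta$,*
$$\mathrm{ER}(\pi,\hat h)\le B_{128C_{\mathcal F}}(q)+32C_{\mathcal F}\|\Sigma_q-\Sigma\|_{\rm HS}/K.\tag{6}$$
*The last term can be deleted if $\|\Sigma_q-\Sigma\|\le1/(128\Lambda)$ in operator norm.*

The Hilbert–Schmidt norm in (6) is the maximum mean discrepancy between $q$ and $\pi$ for the kernel $\kappa^2$. It is therefore a second bias term, of the same kind as $\|\mathcal A(\pi-q)\|$.

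**Example 1** (Dominated models)**.** Suppose that $\int(\sqrt{dp}-\sqrt{dq})^2\le\Lambda_0\|\mathcal A(p-q)\|^2$ for all $p\in\mathfrak S$. Suppose also that, for all $\epsilon$, the ball of radius $19\epsilon$ around $\mathcal Aq$ in $\mathcal M$ is covered by $e^{D_0}$ balls of radius $\epsilon/8$, with $D_0\ge1$. Then $q$ is $2888\sqrt{D_0}\,\Lambda_0$-regular (Appendix A.4).

### 4.3 Gaussian modeling and clustering

Let $\kappa(\mathbf x,\mathbf y)=\exp(-|\mathbf x-\mathbf y|^2/(2s^2))$ on $\mathbb R^d$, so that $K=1$. We use the following atoms and constants. A known covariance is reduced to $I$ by a linear change of variables.

| Task | Atom $\pi_{\mathbf c}$ | $\omega^2$ | $A$ |
|---|---|---|---|
| Clustering | $\delta_{\mathbf c}$ | $s^2$ | $1$ |
| Gaussian modeling | $\mathsf N(\mathbf c,I)$ | $s^2+2$ | $(1+2/s^2)^{d/2}$ |

The model $\mathfrak S$ consists of mixtures of at most $k$ atoms whose centers have norm at most $R$ and mutual distances at least $\Delta=c_0\omega\sqrt{\log(ek)}$. Here $c_0$ is a large absolute constant. Up to its value, this is the setting of Gribonval et al. (2021b). Their Appendix D.2 establishes Assumption 2 for the $k$-means, $k$-medians and log-likelihood losses. Our results hold for any loss satisfying that assumption. Assumption 1 holds because $\mathcal M$ is compact.

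First, an analysis based on (3) cannot give polynomial bounds.

**Proposition 4.3:** *For either task, if $R\ge\omega\sqrt d$ and (3) holds for some $m$ landmarks, then $mC_a^2\ge\frac14(7/4)^d$.*

In contrast, regularity holds with a small parameter.

**Theorem 4.3 (Gaussian modeling):** *Every $q\in\mathfrak S$ with $k$ components, all of weight at least $\alpha_0$, is $\Lambda$-regular with*
$$\Lambda=\frac{cA}{\alpha_0}\Big(\omega^2+\log\frac{2+R}{\alpha_0}\Big).$$
*In particular, if $s^2=d$ and $\alpha_0\asymp1/k$, then $A\le e$, and (6) holds for every $\pi$ with $m=\tilde O(kd)$ uniform landmarks, independently of $n\ge m$.*

For clustering we allow arbitrary weights, and select landmarks with the adaptive rule of Deshpande et al. (2007). Start with no landmarks. In each round, add $b=4k(d+1)$ data points, drawn independently with probabilities proportional to the current residuals $\|P^\perp\Phi(\mathbf x_i)\|$. Stop if all residuals vanish. No control points are needed.

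**Theorem 4.4 (Clustering):** *Run $\lceil\log_2(2n^2/\delta)\rceil+\lceil\log_2(2/\delta)\rceil$ rounds, so that $m=O(kd\log(n/\delta))$ regardless of $R$. Let $\hat\pi$ minimize $\|\mathcal Ap-P\mu\|$ over $\mathfrak S$. Under Assumption 2, for every $\pi$, with probability at least $1-\delta$,*
$$\mathrm{ER}(\pi,\hat h)\le\inf_{q\in\mathfrak S}B_C(q)+\frac{2C_{\mathcal F}}n,\qquad C=\Big(1+\frac{64}{\sqrt{d+1}}\Big)C_{\mathcal F}.$$

### 4.4 Idea of the proof

The sketch gives $\langle u,P\mu\rangle$ exactly. The control points only have to estimate the remainder, which is the mean of a variable with second moment at most $v$. A test at scale $\epsilon$ thus fails with probability about $e^{-m\epsilon^2/v}$. Candidates that disagree with the sketch are discarded without a test, so the union bound at that scale involves only $N_q(\epsilon)$ events. This gives Theorem 4.1.

For a regular model, short secants lie close to the ellipsoid $\mathcal E_q$, whereas the landmarks capture the ellipsoid of $\Sigma$. The discrepancy between the two matters in only $O(\Lambda^2\|\Sigma_q-\Sigma\|_{\rm HS}^2)$ directions. When $m\gtrsim K^2\Lambda$, testing these directions costs no more than the bias itself.

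## 5 CONCLUSION AND PERSPECTIVES

Nyström sketches admit excess risk bounds without compatibility between the model and the data. The worst-case cost is $\tilde\Theta(\sqrt D/m)$, and both standard tasks admit sketch sizes nearly linear in the number of parameters.

Some limitations remain. We give no efficient implementation of the decoders and have not optimized constants. For Gaussian modeling, the comparison mixture needs a minimum weight, and a second bias term appears far from the model. For clustering, the sampling takes $O(\log(n/\delta))$ passes over the data.

# Supplementary Material

## A PROOFS OF THE GENERAL RESULTS

### A.1 Proof of Lemma 3.1

We use two known results.

1. *Oliveira (2010, Lemma 1 and the remark following it).* Let $Y_1,\dots,Y_N$ be i.i.d. in a separable Hilbert space, with $\|Y_1\|\le M$ and $\|\mathbf EY_1\otimes Y_1\|\le1$. Then
$$\mathbf P\Big(\Big\|\frac1N\sum_iY_i\otimes Y_i-\mathbf EY_1\otimes Y_1\Big\|\ge t\Big)\le(2N)^2\exp\Big(-\frac{Nt^2}{(16+8t)M^2}\Big).$$
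2. *Rudi et al. (2015, Lemma 7), as restated by Chatalic et al. (2022a, Lemma C.2).* Under the ALS conditions of Lemma 3.1, $\|P^\perp(\Sigma+\lambda I)^{1/2}\|^2\le3\lambda$ with probability at least $1-\delta$.

We apply the first result to $Y=(\Sigma+\lambda I)^{-1/2}\Phi(\mathbf x)$, with $M^2=\mathcal N_\infty(\lambda)$.

Uniform landmarks are i.i.d. with law $\pi$. Take $t=1/2$, once for the landmarks and once for the full sample. Since $N/\log(2N/\delta)$ increases with $N$, each failure probability is at most $\delta^2$. On the good event, let $w$ be a unit vector with $Pw=0$. It vanishes at the landmarks, so $\langle w,\Sigma w\rangle\le\frac12(\langle w,\Sigma w\rangle+\lambda)$, that is, $\langle w,\Sigma w\rangle\le\lambda$. Then $\langle w,\Sigma_nw\rangle\le\frac32\langle w,\Sigma w\rangle+\frac\lambda2\le2\lambda$.

For ALS, take $N=n$ and $t=2$. Since $n/M^2\ge19\log(4n/\delta)$, we have $\Sigma_n\preceq3(\Sigma+\lambda I)$ with probability at least $1-\delta$. The second result then gives (2) with $v=9\lambda$. ∎

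### A.2 Proof of the main result

We condition on the data and the landmarks, and assume (2).

**Lemma A.1:** *For each unit vector $u$,*
$$\mathbf P\big(|T_\epsilon(u)-\langle u,\mu\rangle|>\epsilon\big)\le2e^{-m\epsilon^2/(10v)}.$$
*If $\epsilon\ge2\sqrt v$, the error is surely at most $\epsilon$.*

**Proof:** The variable $Z=\langle u,P^\perp\Phi(\mathbf x_1')\rangle$ has mean $\langle u,P^\perp\mu\rangle$, and $\mathbf EZ^2\le v$. Put $M=v/(2\epsilon)$. Since $(|Z|-M)_+\le Z^2/(4M)$, clipping changes the mean by at most $\epsilon/2$. The centered clipped variable has variance at most $v$ and modulus at most $2M$. By Bernstein's inequality, its empirical mean exceeds $\epsilon/2$ in modulus with probability at most
$$2\exp\Big(-\frac{m\epsilon^2/4}{2v+v/3}\Big)\le2e^{-m\epsilon^2/(10v)}.$$
Finally, the error never exceeds $M+\sqrt v$, which is at most $\epsilon$ when $\epsilon\ge2\sqrt v$. ∎

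**Lemma A.2:** *For all $j\ge-1$, $\operatorname{diam}G_j\le8\epsilon_j$. In particular, Algorithm 3.1 has an output.*

**Proof:** For $j=-1$, we have $\operatorname{diam}\mathcal M\le2K$. For $j\ge0$, two points of $G_j$ are within $16\epsilon_j$ of each other by induction. They lie within $\epsilon_j$ of accepted points $g$ and $g'$, so $\|g-g'\|\le18\epsilon_j$. If $g\ne g'$, put $u=(g-g')/\|g-g'\|$. Since $T_{\epsilon_j}$ is odd, both $\langle u,g\rangle$ and $\langle u,g'\rangle$ are within $3\epsilon_j$ of $T_{\epsilon_j}(u)$. Hence $\|g-g'\|\le6\epsilon_j$, and the two original points are within $8\epsilon_j$.

If some $G_j$ is empty, any point of the last nonempty one qualifies. Otherwise the closures are nested with vanishing diameters, so they have a common point in the complete set $\mathcal M$. ∎

**Proof of Theorem 4.1:** Put $\eta=\|\mathcal Aq-\mu\|$ and $r=\max(\eta/\theta,\rho_q)$. Fix $j\ge0$ with $\epsilon_j>r$. Then $\mathcal Aq\in\mathcal M_j$, so by maximality some $g\in\mathcal C_j$ is within $\epsilon_j$ of $\mathcal Aq$. This point does not depend on the control points.

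Every $g'\in\mathcal C_j$ within $18\epsilon_j$ of $g$, including $g$ itself, satisfies $g'-\mathcal Aq\in\mathcal I_q(\epsilon_j)$. Thus $g$ undergoes at most $N_q(\epsilon_j)-1$ tests. Since $\|g-\mu\|\le2\epsilon_j$, it passes each test whose estimation error is at most $\epsilon_j$.

If $N_q(\epsilon_j)=1$ or $\epsilon_j\ge2\sqrt v$, then $g$ is surely accepted. Otherwise, the definition of $\rho_q$ gives
$$x_j\triangleq\frac{m\epsilon_j^2}{20v}\ge\log\frac{N_q(\epsilon_j)}\delta\ge\log4.$$
By Lemma A.1, $g$ is then rejected with probability at most $2N_q(\epsilon_j)e^{-2x_j}\le2\delta e^{-x_j}$. Distinct $x_j$ differ by a factor of at least 4, so these probabilities sum to at most $2\delta(4^{-1}+4^{-4}+4^{-16}+\cdots)\le\delta$.

With probability at least $1-\delta$, we therefore have $\mathcal Aq\in G_j$ whenever $\epsilon_j>r$. If $r=0$, Lemma A.2 gives $\mathcal A\hat\pi=\mathcal Aq$. If $r>0$, let $J$ be the last $j\ge0$ with $\epsilon_j>r$, or $J=-1$ if there is none. Then $\epsilon_J\le2r$, and Lemma A.2 gives $\|\mathcal A(\hat\pi-q)\|\le16r$. This is (4).

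Since $\hat h$ minimizes $\mathcal R(\hat\pi,\cdot)$, Assumption 2 gives
$$\mathrm{ER}(\pi,\hat h)\le2\|\pi-\hat\pi\|_{\mathcal L}\le2\|\pi-q\|_{\mathcal L}+2C_{\mathcal F}\|\mathcal A(\hat\pi-q)\|.\tag{7}$$
Together with $\eta\le\|\mathcal A(\pi-q)\|+\|\mathcal A(\pi-\pi_n)\|$, this proves (5). ∎

**Proof of Proposition 4.1:** By (3), $\mathcal I_q(\epsilon)$ has diameter at most $4C_a\theta\epsilon\le\epsilon$. Hence $N_q\equiv1$ and $\rho_q=0$. Likewise, each $\mathcal C_j$ has at most one point, which is accepted without a test. If $G_j$ is nonempty, so are $\mathcal M_0,\dots,\mathcal M_j$. The embedding of any solution of (1) lies in all these sets, hence in $G_j$. ∎

**Proof of Corollary 4.1:** If $\epsilon^2>20v(D+\log(1/\delta))/m$, then $\epsilon\ge\sqrt{v/m}$, and so
$$\log(N_q(\epsilon)/\delta)\le D+\log(1/\delta)<m\epsilon^2/(20v).$$
Together with $\rho_q\le2\sqrt v$, this bounds $\rho_q$ uniformly in $q$. Conditionally on the data and landmarks, apply Theorem 4.1 along a sequence for which $B_C(q)$ decreases to its infimum. The resulting upper bounds define decreasing events, each of probability at least $1-\delta$, so their intersection also has probability at least $1-\delta$. Lemma 3.1 concludes the proof. ∎

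### A.3 Proof of the lower bound

**Proof of Proposition 4.2:** Let $\mathcal X=\{1,\dots,2m\}\times\{\pm1\}$ and $\Phi(j,a)=Ke_{j,a}$, with orthonormal $e_{j,a}$. For $\sigma\in\{\pm1\}^D$, extended by $\sigma_j=1$ for $j>D$, let $\pi_\sigma$ be uniform on the $2m$ points $(j,\sigma_j)$. These distributions form $\mathfrak S$. Take $H=\{\pm1\}^D$ and
$$l(\mathbf x,h)=\Big\langle\Phi(\mathbf x),D^{-1/2}\sum_{j\le D}e_{j,-h_j}\Big\rangle.$$
The second vector has unit norm, so Assumption 2 holds with $C_{\mathcal F}=1$. Moreover, $\mathrm{ER}(\pi_\sigma,\hat h)=KW/(2m\sqrt D)$, where $W=\#\{j\le D:\hat h_j\ne\sigma_j\}$.

Draw $\sigma$ uniformly. The first coordinates of the samples, which we call labels, are i.i.d. uniform and independent of $\sigma$. The matrix $\mathbf K_n$ depends only on the labels, and is invariant under permutations of the label set. By symmetry, each label occurs among the selected points with probability at most $1/2$.

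The sketch is a function of $\mathbf K_n$ and the selected indices. Given the labels and the randomness of the rule, the input of the estimator is thus independent of $\sigma_j$ for each unselected label $j$. Hence $\mathbf EW\ge D/4$, and the same holds for some fixed $\sigma$. Since $W\le D$, it follows that $\mathbf P(W\ge D/8)\ge1/7$. ∎

### A.4 Regular models

**Proof of Theorem 4.2:** We work on the event (2) and bound $\rho_q$. Put $\lambda_1=1/(128\Lambda)$ and $\chi=\|\Sigma_q-\Sigma\|_{\rm HS}$. The condition on $m$ gives $v\le\lambda_1$.

Let $V$ be spanned by the eigenvectors of $P^\perp(\Sigma_q-\Sigma)P^\perp$ with eigenvalue greater than $\lambda_1$. Then $V$ is orthogonal to the range of $P$, and $\dim V\le\chi^2/\lambda_1^2$. Let $P_V$ project onto $V$, and let $Q=I-P-P_V$. A unit vector $w$ in the range of $Q$ satisfies $\langle w,\Sigma_qw\rangle\le v+\lambda_1\le2\lambda_1$. Therefore
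$$\|Qe\|\le\epsilon\sqrt{2\Lambda\lambda_1}=\epsilon/8\qquad\text{for all }e\in\epsilon\sqrt\Lambda\,\mathcal E_q.$$

Take $f\in\mathcal I_q(\epsilon)$ and write $f=Pf+P_Vf+Qf$.

- We have $\|Pf\|\le\epsilon/8$, because $\theta=1/16$.
- The vector $P_Vf$ lies in the ball of radius $19\epsilon$ of $V$, which has an $\epsilon/8$-net of at most $305^{\dim V}$ points.
- By regularity, $Qf$ is within $\epsilon/4$ of a point of $Q\mathcal Z$.

So $\mathcal I_q(\epsilon)$ is covered by $305^{\dim V}|\mathcal Z|$ balls of radius $\epsilon/2$. Each contains at most one point of an $\epsilon$-separated set, whence
$$\log N_q(\epsilon)\le6\dim V+(K\Lambda\epsilon)^2.$$
If $\epsilon>\chi/K$, or if $V=\{0\}$, this is at most $10^5(K\Lambda\epsilon)^2$. When moreover $N_q(\epsilon)\ge2$,
$$\log\frac{N_q(\epsilon)}\delta\le\log_2(2/\delta)\log N_q(\epsilon)\le10^5\log_2(2/\delta)(K\Lambda\epsilon)^2\le\frac{m\epsilon^2}{20v}.$$
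The last step uses $1/v\ge128\Lambda$ and the condition on $m$. Thus $\rho_q\le\chi/K$. If $\|\Sigma_q-\Sigma\|\le\lambda_1$, then $V=\{0\}$ and $\rho_q=0$. Theorem 4.1 and Lemma 3.1 give both claims. ∎

**Proof of Example 1:** Let $\|\mathcal A(p-q)\|\le19\epsilon$. In terms of densities with respect to $p+q$,
$$p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2.$$
By Cauchy–Schwarz, the embedding of the first term lies in $38\epsilon\sqrt{\Lambda_0}\,\mathcal E_q\subset\epsilon\sqrt\Lambda\,\mathcal E_q$. The embedding of the second has norm at most $361K\Lambda_0\epsilon^2$. If $2888K\Lambda_0\epsilon\le1$, we can thus take $\mathcal Z=\{0\}$. Otherwise $(K\Lambda\epsilon)^2\ge D_0$, and we take for $\mathcal Z$ the centers of the assumed cover, translated by $-\mathcal Aq$. ∎

## B PROOFS FOR MIXTURE MODELS

### B.1 Geometry of the atoms

For both tasks, a Gaussian integral shows that $\phi_{\mathbf c}\triangleq\sqrt A\,\mathcal A\pi_{\mathbf c}$ satisfies
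$$\langle\phi_{\mathbf b},\phi_{\mathbf c}\rangle=\exp\big(-|\mathbf b-\mathbf c|^2/(2\omega^2)\big).\tag{8}$$
Write $\partial_{\mathbf a}^i\phi_{\mathbf c}=\frac{d^i}{dt^i}\phi_{\mathbf c+t\omega\mathbf a}|_{t=0}$. For $S\subset\mathbb R^d$, let $\mathcal W(S)$ be the closed convex hull of the vectors $\pm\partial^i_{\mathbf a}\phi_{\mathbf c}$ with $\mathbf c\in S$, $|\mathbf a|=1$ and $i=0,1,2$. These vectors have norms $1$, $1$ and $\sqrt3$ respectively.

Differentiating (8) shows that $|\langle\partial_{\mathbf a}^i\phi_{\mathbf b},\partial_{\mathbf a'}^j\phi_{\mathbf c}\rangle|\le c(1+x)^4e^{-x^2/2}\le ce^{-x^2/4}$ for $i,j\le2$ and unit $\mathbf a,\mathbf a'$, where $x=|\mathbf b-\mathbf c|/\omega$. We can therefore fix $c_0$ so large that
$$|\langle f,f'\rangle|\le\frac1{100k}\quad\text{if }f\in\mathcal W(S),\ f'\in\mathcal W(S')\text{ and }\operatorname{dist}(S,S')\ge\Delta/3.\tag{9}$$

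**Proof of Proposition 4.3:** Let $\mathbf c$ be uniform on $\{\pm\omega\}^d$. Both $\pi_{\mathbf c}$ and $\pi_{-\mathbf c}$ belong to $\mathfrak S$. By (8), the Gram matrix of the $\phi_{\mathbf c}$ has nonnegative entries and row sums $(1+e^{-2})^d$. Hence $\|\mathbf E\phi_{\mathbf c}\otimes\phi_{\mathbf c}\|=((1+e^{-2})/2)^d\le(4/7)^d$. As $P$ has rank at most $m$, (3) yields
$$1\le\mathbf E\|\phi_{\mathbf c}-\phi_{-\mathbf c}\|^2\le4C_a^2\,\mathbf E\|P\phi_{\mathbf c}\|^2\le4C_a^2m(4/7)^d.\qquad∎$$

### B.2 Proof of Theorem 4.3

Let $q=\sum_{i\le k}\alpha_i\pi_{\mathbf c_i}$, and let $p=\sum_j\beta_j\pi_{\mathbf b_j}\in\mathfrak S$ satisfy $\|\mathcal A(p-q)\|\le19\epsilon$. Put $F=\sqrt A\,\mathcal A(p-q)$ and $\zeta=1/2000$.

**Dipoles** We start from the decomposition of Gribonval et al. (2021b). Pair $\mathbf b_j$ with $\mathbf c_i$ if $|\mathbf b_j-\mathbf c_i|<\Delta/3$. Each center belongs to at most one pair. Then $F$ is a sum of at most $2k$ dipoles $\iota=\beta\phi_{\mathbf b}-\alpha\phi_{\mathbf c}$, where an unpaired center is represented by $\mathbf b=\mathbf c$ and one zero coefficient. The segments $[\mathbf b,\mathbf c]$ of distinct dipoles are at distance at least $\Delta/3$.

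Let $x=|\mathbf b-\mathbf c|/\omega$. The reverse triangle inequality, and projection orthogonally to either atom, give
$$\|\iota\|\ge|\beta-\alpha|,\qquad\|\iota\|\ge\max(\alpha,\beta)\sqrt{1-e^{-x^2}}\ge\tfrac12\max(\alpha,\beta)\min(1,x).\tag{10}$$
Since $\phi_{\mathbf b}-\phi_{\mathbf c}\in\min(2,x)\mathcal W([\mathbf b,\mathbf c])$, we get $\iota\in5\|\iota\|\mathcal W([\mathbf b,\mathbf c])$. By (9),
$$\|F\|^2\ge\sum\|\iota\|^2-\frac{25}{100k}\Big(\sum\|\iota\|\Big)^2\ge\frac12\sum\|\iota\|^2.\tag{11}$$

Call $i\le k$ *good* if the dipole $\iota_i$ containing $\mathbf c_i$ has norm at most $\zeta\alpha_0$. Such a center is paired. By (10), it satisfies $x\le2\zeta$ and $\beta x\le2\|\iota_i\|$. Taylor's formula gives
$$\iota_i=(a_i\phi_{\mathbf c_i}+\partial_{\mathbf z_i}\phi_{\mathbf c_i})+r_i,\qquad a_i=\beta-\alpha_i,\quad\mathbf z_i=\beta(\mathbf b-\mathbf c_i)/\omega.$$
Here $a_i^2+|\mathbf z_i|^2\le5\|\iota_i\|^2$, and $r_i\in\frac12\beta x^2\mathcal W([\mathbf b,\mathbf c_i])\subset2\zeta\|\iota_i\|\mathcal W([\mathbf b,\mathbf c_i])$.

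Write $F=F_1+F_2+F_3$, where $F_1$ sums the first-order terms of the good dipoles, $F_2$ sums their remainders, and $F_3$ sums all other dipoles.

**First-order terms** For $w\in\mathcal F$, differentiation of the Gaussian density gives
$$\langle w,F_1\rangle=\sqrt A\sum_{i\text{ good}}\int w(\mathbf x)\big(a_i+\omega\langle\mathbf z_i,\mathbf x-\mathbf c_i\rangle\big)\,d\pi_{\mathbf c_i}(\mathbf x).$$
By Cauchy–Schwarz, (11) and $\omega\ge1$,
$$|\langle w,F_1\rangle|\le\sqrt A\,\|\Sigma_q^{1/2}w\|\Big(\sum_{i\text{ good}}\frac{a_i^2+\omega^2|\mathbf z_i|^2}{\alpha_i}\Big)^{1/2}\le\sqrt{\frac{10A\omega^2}{\alpha_0}}\,\|\Sigma_q^{1/2}w\|\,\|F\|.$$
Hence $F_1/\sqrt A\in\epsilon\sqrt\Lambda\,\mathcal E_q$ as soon as $\Lambda\ge3610A\omega^2/\alpha_0$.

**Remainders** By (9) and (11), $\|F_2\|^2\le4\zeta^2(3+\frac1{100})\cdot2\|F\|^2\le25\zeta^2\|F\|^2$. Thus $\|F_2\|/\sqrt A\le95\zeta\epsilon\le\epsilon/16$.

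**Other dipoles** By (11), the number of indices that are not good is at most
$$\ell\triangleq\min\big\{k,\lfloor722A\epsilon^2/(\zeta\alpha_0)^2\rfloor\big\}.$$
Each good index uses one of the at most $k$ atoms of $p$. So $F_3$ combines at most $2\ell$ vectors $\phi_{\mathbf b}$, with $|\mathbf b|\le R$ and coefficients in $[-1,1]$.

If $\ell=0$, take $\mathcal Z=\{0\}$. Otherwise set $h=\sqrt A\epsilon/(64k)$. Since $\ell\ge1$ and $k\le1/\alpha_0$, we have $h\ge\alpha_0^2/c$. Round the coefficients and the centers to fixed $h$-nets. The map $\mathbf b\mapsto\phi_{\mathbf b}$ is 1-Lipschitz, so this changes $F_3/\sqrt A$ by at most $4kh/\sqrt A=\epsilon/16$. With $L=\log((2+R)/\alpha_0)$, the set $\mathcal Z$ of possible rounded values satisfies
$$\log|\mathcal Z|\le c\,\ell dL\le c\,AdL\,\epsilon^2/\alpha_0^2.$$
Finally, $A\ge\log A\ge d/\omega^2$, so $AdL\le A^2\omega^2L\le A^2(\omega^2+L)^2$. Hence $\log|\mathcal Z|\le(\Lambda\epsilon)^2$ for the stated $\Lambda$. The three estimates together verify Definition 4.1. ∎

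### B.3 Proof of Theorem 4.4

By rescaling, we take $s=1$, so that $\phi_{\mathbf x}=\Phi(\mathbf x)$. We condition on the data. Let $q^*\in\mathfrak S$ attain $\eta=\min_q\|\mathcal Aq-\mu\|$, and let $\mathbf c_i$ be its centers.

The maps $E_i(a,\mathbf z)=a\phi_{\mathbf c_i}+\partial_{\mathbf z}\phi_{\mathbf c_i}$ are isometries from $\mathbb R^{1+d}$ into $\mathcal F$. Their ranges span a space $U$ of dimension at most $k(d+1)$. The next lemma uses a dual certificate of the type constructed by Candès et al. (2014) and Poon et al. (2023).

**Lemma B.1:** *We have $\tau\triangleq\int\operatorname{dist}(\Phi(\mathbf x),U)\,d\pi_n(\mathbf x)\le16\sqrt{2k}\,\eta$.*

**Proof:** Put $\mathbf e=(1,\mathbf 0)$. By (9), $\|E_i^*E_j\|\le1/(50k)$ for $i\ne j$. A Neumann series in the norm $\max_i|\mathbf y_i|$ gives $g=\sum_jE_j\mathbf y_j$ with $E_i^*g=\mathbf e$ and $|\mathbf y_i-\mathbf e|\le1/49$ for all $i$. Thus
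$$g(\mathbf c_i)=1,\qquad\nabla g(\mathbf c_i)=0,\qquad\|g\|^2=\sum_i\langle\mathbf y_i,\mathbf e\rangle\le2k.$$

Let $\mathbf c_i$ be a center nearest to $\mathbf x$, and $t=|\mathbf x-\mathbf c_i|$. The other centers are at distance at least $\Delta/2$ from $\mathbf x$. For $f\in\mathcal W(\{\mathbf x\})$, (9) then gives
$$|\langle g-\phi_{\mathbf c_i},f\rangle|\le\frac{\sqrt3}{49}+\frac{50\sqrt2}{49\cdot100}\le\frac1{20}.$$
The same bound holds at every point of the segment $[\mathbf c_i,\mathbf x]$.

If $t\le1/2$, the second derivative of $g$ along this segment is at most $-\frac34e^{-1/8}+\frac1{20}\le-\frac12$, so $1-g(\mathbf x)\ge t^2/4$. If $t>1/2$, then $1-g(\mathbf x)\ge1-e^{-1/8}-\frac1{20}\ge\frac1{16}$. Combining this with Taylor's formula,
$$\operatorname{dist}(\Phi(\mathbf x),U)\le\min(1,t^2)\le16(1-g(\mathbf x)).$$
It remains to note that $\int(1-g)\,d\pi_n=\langle g,\mathcal Aq^*-\mu\rangle\le\sqrt{2k}\,\eta$. ∎

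We also use the row sampling bound of Frieze et al. (2004); see Deshpande et al. (2006, Theorem 1.1). Applied to rows $\sqrt{p_i}\,u_i$, it states the following. Let $u$ equal the unit vector $u_i$ with probability $p_i$, for finitely many $i$, and let $S$ be the span of $b$ independent copies of $u$. For every subspace $U'$,
$$\mathbf E\operatorname{dist}(u,S)^2\le\mathbf E\operatorname{dist}(u,U')^2+(\dim U')/b.\tag{12}$$

**One round** Let $\xi_i=P^\perp\Phi(\mathbf x_i)$ and $r=\frac1n\sum_i\|\xi_i\|$. If $r=0$, then $P^\perp\mu=0$ and sampling stops. Otherwise the round samples $u_i=\xi_i/\|\xi_i\|$ with probability $p_i=\|\xi_i\|/(nr)$. For $U'=P^\perp U$,
$$\sum_ip_i\operatorname{dist}(u_i,U')^2\le\sum_ip_i\operatorname{dist}(u_i,U')\le\tau/r.$$
The new mean residual is $r'=r\sum_ip_i\operatorname{dist}(u_i,S)\le r$. Jensen's inequality and (12) give
$$\mathbf Er'^2\le r^2(\tau/r+1/4).\tag{13}$$
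Moreover, $P^\perp\mu=r\sum_ip_iu_i$, and $S$ contains $r$ times the mean of the $b$ sampled vectors. The new projection $P'$ therefore satisfies
$$\mathbf E\|P'^\perp\mu\|^2\le r^2/b.\tag{14}$$

**Iteration** Initially $r=1$. By (13) and the monotonicity of $r$, the expectation of $r^2\mathbf 1\{r>4\tau\}$ is at least halved in each round. By Markov's inequality, after $\lceil\log_2(2n^2/\delta)\rceil$ rounds we have $r\le\max(4\tau,1/n)$ with probability at least $1-\delta/2$.

On this event, (14) and Lemma B.1 show that each further round achieves, with conditional probability at least $1/2$,
$$\|P^\perp\mu\|\le\sqrt{2/b}\,\max(4\tau,1/n)\le\frac{64\eta}{\sqrt{d+1}}+\frac1{2n}.$$
The left side never increases, so this bound holds after the last round with probability at least $1-\delta$.

For any $q\in\mathfrak S$, the definition of $\hat\pi$ and the inequality $\eta\le\|\mathcal Aq-\mu\|$ now give
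$$\|\mathcal A(\hat\pi-q)\|\le2\|\mathcal Aq-P\mu\|\le2\Big(1+\frac{64}{\sqrt{d+1}}\Big)\|\mathcal Aq-\mu\|+\frac1n.$$
Substituting in (7) and taking the infimum over $q$ proves the theorem. ∎
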